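\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A telescoping proof of the diameter bound\\for subset partition graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In 2014, Gallagher and Kim showed that a $d$-dimensional subset partition graph on $n$ symbols with the dimension reduction property has diameter at most $(n-d)^{1+\log_2 d}$. Their argument, like Todd's for polyhedra, estimates the solution of the Kalai--Kleitman recursion. In this note, we give a short, self-contained proof which keeps the dimension fixed and writes the diameter as a telescoping sum of $d$ terms.
\end{abstract}

\section{Introduction}

The simplex method moves along edges of a polyhedron, so the diameters of polyhedra limit how fast it can be in the worst case. Hirsch proposed the bound $n-d$ for the diameter of a $d$-dimensional polyhedron with $n$ facets. Counterexamples were found by Klee and Walkup (see~\cite{KW}) in the unbounded case and by Santos (see~\cite{Santos12}) in the bounded case.

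The known general upper bounds use little geometry beyond the fact that every face has a connected graph. Eisenbrand, H\"ahnle, Razborov, and Rothvo\ss{} (see~\cite{EHRR}) isolated this fact in their connected layer families. In Kim's subset partition graphs (see~\cite{Kim}), it becomes the property called dimension reduction.

Kalai and Kleitman gave the first quasi-polynomial bound for polyhedra in~\cite{KK}. In the form $n^{1+\log_2 d}$, it holds for both abstractions (see~\cite{EHRR} and~\cite{Kim}). Todd lowered the bound for polyhedra to $(n-d)^{\log_2 d}$ in~\cite{Todd}, and later refinements include~\cite{SK} and~\cite{LGY}. Gallagher and Kim adapted Todd's calculation in~\cite{GK} to obtain $(n-d)^{1+\log_2 d}$ for subset partition graphs with dimension reduction. Here we prove their theorem directly from the definitions, for all $n\ge d\ge 1$ and in a slightly stronger form. (See Theorem~\ref{thm:main}.)

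\section{Preliminaries and notation}

Fix integers $n\ge d\ge 1$ and a set $S$ of $n$ \emph{symbols}. Let $\mathcal{A}$ be a nonempty family of $d$-element subsets of $S$. A \emph{$d$-dimensional subset partition graph} of $\mathcal{A}$ is a connected graph $G$ whose vertices are the (nonempty) blocks of a partition of $\mathcal{A}$. For $\mathcal{B}\subseteq\mathcal{A}$ and $F\subseteq S$, put
\[
\mathcal{B}_F=\{A\in\mathcal{B} : F\subseteq A\}.
\]
The graph $G$ satisfies \emph{dimension reduction} if, whenever $\mathcal{A}_F$ is nonempty, the blocks meeting $\mathcal{A}_F$ induce a connected subgraph $G_F$ of $G$.

Choose two vertices of $G$ at maximum distance, and call one of them the root. The \emph{height} $h(A)$ of $A\in\mathcal{A}$ is the distance in $G$ from the root to the block containing $A$. A nonempty family $\mathcal{B}\subseteq\mathcal{A}$ is \emph{layered} if, for every $F\subseteq S$, the set $h(\mathcal{B}_F)$ is a possibly empty interval of integers. (Grouping its members by height then gives a connected layer family.) Its \emph{width} is $\max h(\mathcal{B})-\min h(\mathcal{B})$, and it \emph{uses} the symbols in the union of its members. We write $\log$ for $\log_2$.

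Earlier proofs go through the Kalai--Kleitman recursion
\[
f(d,n)\le f(d-1,n-1)+2f(d,\lfloor n/2\rfloor)+2
\]
for the maximum diameter $f$. Gallagher and Kim~\cite{GK} quote this recursion and treat $d\le 2$ and $n<2d$ separately. They reduce the remaining case to an inequality between real powers of $d$ and $d-1$, which they check by numerical evaluation and a monotonicity argument. The closest recent work is by Benedetti and Menara (see~\cite[Theorem~2.1]{BM}). They prove a version of the recursion and solve it by a double induction with Pascal's rule, which bounds the diameter by
\[
(n-d+1)\binom{\lfloor\log(n-d+1)\rfloor+d-1}{d-1}-1\;\le\;(n-d+1)^{1+\log d}-1.
\]
Their binomial bound is better than that of~\cite{GK} when $n-d$ is large, but does not imply it in general. For $n-d=1$ and $n-d=2$, it gives $2d-1$ and $3d-1$ in place of $1$ and $2d$.

Our proof borrows several ideas. Layering by distance comes from~\cite{EHRR} and~\cite[Theorem~4.2]{Kim}, and working with $n-d$ comes from~\cite{Todd}. Comparing the symbols used at two ends is the idea of Kalai and Kleitman. A version with ends of equal length appears in~\cite[Lemma~2.1]{GKtail}, where it is attributed to Labb\'e, Manneville, and Santos. Our sum corresponds to the unrolled recursion in the proof of $n^{1+\log d}$ (see~\cite{EHRR} and~\cite[Theorem~3.12]{Santos13}).

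The simplification is to form this sum inside a single family, and to let each summand determine the length of the two ends. Every summand then obeys the same bound. This leaves one induction, with no two-variable recursion to prove or solve, no separate treatment of small $d$ or of $n<2d$, and no analytic or binomial estimate.

\section{Bounding the diameter of subset partition graphs}

Let $\Sigma_{\mathrm{DR}}(d,n)$ be the largest diameter of a $d$-dimensional subset partition graph on $n$ symbols with dimension reduction. Fix such a graph $G$, with $\mathcal{A}$ and $h$ as above.

\begin{lemma}\label{lem:layered}
The family $\mathcal{A}$ is layered, and its width is the diameter of $G$. If $\mathcal{B}$ is layered, $F\subseteq S$, and $I$ is an interval, then $\{A\in\mathcal{B}_F : h(A)\in I\}$ is layered or empty.
\end{lemma}

\begin{proof}
The distance to the root changes by at most one along an edge, so its values on the connected graph $G_F$ form an interval. On $G$ itself they run from $0$ to the diameter. For the second statement, the members of the given family that contain a set $F'$ have the heights $h(\mathcal{B}_{F\cup F'})\cap I$, which form an interval.
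\end{proof}

\begin{lemma}\label{lem:width}
Let $k\ge 0$ be an integer and let $m$ be a real number with $0\le m<2^{k+1}$. A layered family $\mathcal{B}$ using at most $d+m$ symbols has width at most $md^k$.
\end{lemma}

\begin{proof}
For $0\le j\le d-1$, let
\[
w_j=\max\{h(B)-h(A) : A,B\in\mathcal{B},\ |A\cap B|\ge j\}\;\ge\;0.
\]
The width of $\mathcal{B}$ is then a sum of $d$ terms:
\begin{equation}\label{eq:sum}
w_0=(w_0-w_1)+\dots+(w_{d-2}-w_{d-1})+w_{d-1}.
\end{equation}
A set of $d-1$ symbols lies in at most $m+1$ members of $\mathcal{B}$, and their heights form an interval. Hence $w_{d-1}\le m$.

We use induction on $k$. If $k=0$, at most $d+1$ symbols are used, so any two members share at least $d-1$ symbols and $w_0=w_{d-1}\le m$. If $k\ge1$, it suffices to show that each term of~\eqref{eq:sum} is at most $md^{k-1}$. We know this for the last term, so consider a term $g=w_j-w_{j+1}>0$ with $j\le d-2$.

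Choose two members attaining $w_j$, with heights $a$ and $b=a+w_j$, and a set $F$ of $j$ symbols common to both. Every integer in $[a,b]$ is the height of a member of $\mathcal{B}_F$, and $g\le b-a$. Thus the two ends
\begin{align*}
\mathcal{B}^-&=\{A\in\mathcal{B}_F : a\le h(A)<a+g/2\},\\
\mathcal{B}^+&=\{B\in\mathcal{B}_F : b-g/2<h(B)\le b\}
\end{align*}
are nonempty and have width at least $g/2-1$. They are layered by Lemma~\ref{lem:layered}.

If $A\in\mathcal{B}^-$ and $B\in\mathcal{B}^+$, then $h(B)-h(A)>w_j-g=w_{j+1}$, which forces $A\cap B=F$. So only the $j$ symbols of $F$ are used by both ends, and one end uses at most $(d+m+j)/2\le d+(m/2-1)$ symbols. As this end is nonempty, $0\le m/2-1<2^k$, and the induction hypothesis gives
\[
\frac g2-1\;\le\;\Bigl(\frac m2-1\Bigr)d^{k-1}\;\le\;\frac{md^{k-1}}2-1.
\]
Therefore $g\le md^{k-1}$.
\end{proof}

\begin{theorem}\label{thm:main}
If $n\ge d\ge 1$, then $\Sigma_{\mathrm{DR}}(d,n)\le (n-d)^{1+\log d}$. If $n>d$, then in fact $\Sigma_{\mathrm{DR}}(d,n)\le (n-d)\,d^{\lfloor\log(n-d)\rfloor}$.
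\end{theorem}

\begin{proof}
By Lemma~\ref{lem:layered}, we may bound the diameter of $G$ by applying Lemma~\ref{lem:width} to $\mathcal{A}$ with $m=n-d$. If $m=0$, taking $k=0$ gives diameter $0$. Otherwise, taking $k=\lfloor\log m\rfloor$ gives diameter at most $md^{k}\le md^{\log m}=m^{1+\log d}$.
\end{proof}

Connected layer families are the case in which $G$ is a path, so the theorem covers them as well. The proof of Lemma~\ref{lem:width} also works under the weaker hypothesis $m+2<2^{k+2}$, which is unchanged for $k=0$ and passes from $(m,k)$ to $(m/2-1,k-1)$. For all $n\ge d\ge 1$, this gives
\[
\Sigma_{\mathrm{DR}}(d,n)\le (n-d)\,d^{\lfloor\log(n-d+2)\rfloor-1}.
\]
These bounds remain far above the lower bound $\Omega(n^2/\log n)$ of~\cite{EHRR} for $d=n/4$, and they leave open whether $\Sigma_{\mathrm{DR}}(d,n)$ is bounded by a polynomial in $n$.

\end{document}
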